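# ESSENTIAL SOLUTIONS OF PARAMETRIC VECTOR OPTIMIZATION PROBLEMS WITHOUT UNIQUENESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Necessary and sufficient conditions are obtained for a solution, or a compact set of solutions, to be essential when the objective varies in a prescribed continuous family and the set $K$ in the constraint $g(x)\in K$ varies in the Hausdorff metric. A compactness condition is assumed near the solutions considered, but neither openness of $g$ nor uniqueness is required. The conditions are reduced to pointwise criteria for scalar problems, and for vector problems that satisfy a condition on the fibres of $g$. Without the fibre condition, essentiality is shown to be undecidable, even for two polynomial objectives in two variables. Applications to semialgebraic and set-constrained problems are given.

**Key words:** *essential solution, essential solution set, vector optimization, lower semicontinuity, undecidability*

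**Mathematics Subject Classification:** *90C31, 90C29, 03D35*

## 1 Introduction

A solution of an optimization problem is essential if every sufficiently close problem has a solution near it. Which solutions have this property depends on which perturbations are allowed.

The notion goes back to Fort's work on fixed points [6] in 1950, and Yu [19] brought it to vector optimization in 1992. Xiang and Zhou [17, 18] considered compact decision spaces and arbitrary continuous perturbations of the objective. They characterized essential solutions by a *level set condition*: each neighborhood of the solution contains all the solutions having some common value. Conditions of this type were extended to semi-infinite problems in [3, 4], and more general preferences were treated in [9]. Their necessity rests on the freedom to modify the objective locally. For prescribed perturbations, sufficient conditions based on domination, strict efficiency or uniqueness appear in [1, 14, 15]. The related question of upper semicontinuity is studied in [7].

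Our starting point is the work of Fan, Cheng and Wang [5] on minimizing $f(x,\lambda)$ subject to $g(x)\in K$, where both $\lambda$ and the closed set $K$ are perturbed. Their main result [5, Theorem 3.4] states that, for continuous data, a solution $\bar x$ is essential under three assumptions: $g$ is open, a local inf-compactness condition holds, and no other feasible point has the same value as $\bar x$. None of these is necessary. In this model even the level set condition is not necessary (Example 3.6).

In this paper we replace that theorem by equivalences. Section 2 introduces a compactness condition (A) and a fibre condition (B), both implied by the assumptions of [5]. In Section 3 we characterize compact essential sets under (A) alone. If (B) also holds, or if the problem is scalar, we reduce the characterization to a criterion involving only points and real numbers (Theorem 3.3). We then show that no such criterion covers two objectives without (B): if only the uniqueness assumption is deleted from [5, Theorem 3.4], essentiality becomes undecidable for polynomial data (Theorem 3.8). Undecidability of a different stability property, Lyapunov stability, was recently established in [10]. Section 4 treats semialgebraic problems and constraints of the form $x\in K\subset\mathbb R^n$.

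## 2 Preliminaries

Throughout, $X$ and $\Lambda$ are metric spaces, $Y$ and $Z$ are Banach spaces, and $C\subset Z$ is a closed convex pointed cone. The mappings $f:X\times\Lambda\to Z$ and $g:X\to Y$ are continuous. Distances are denoted by $d$ and open balls by $B(\cdot,\cdot)$. For $\mu\in\Lambda$ write
$$z\le_\mu x\iff f(x,\mu)-f(z,\mu)\in C,\qquad z<_\mu x\iff f(x,\mu)-f(z,\mu)\in C\setminus\{0\}.$$
In the second case we say that $z$ *dominates* $x$. Since $C$ is pointed, a chain of these inequalities is strict as soon as one of them is strict. The problem is *scalar* if $Z=\mathbb R$ and $C=\mathbb R_+$.

Let $\Phi$ be the family of nonempty closed subsets of $Y$, with the Hausdorff distance $h$, which may be infinite. On $\Lambda\times\Phi$ we use $\rho=\max\{d,h\}$. A pair $(\mu,M)\in\Lambda\times\Phi$ stands for the problem
$$(VP)\qquad \min\nolimits_C f(x,\mu)\quad\text{s.t.}\quad g(x)\in M.$$
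Its feasible set is $F(M)=g^{-1}(M)$. Its solution set $S(\mu,M)$ consists of the feasible points that no feasible point dominates. Put
$$L(x,\mu,M)=\{z\in F(M):z\le_\mu x\}.$$

Fix a problem $(\lambda,K)$ and a nonempty compact set $E\subset S(\lambda,K)$. Let
$$E_r=\{x\in X:d(x,E)\le r\},\qquad K_\delta=\{y\in Y:d(y,K)\le\delta\}.$$

**Definition 2.1** ([5]). The set $E$ is *essential* if for every $r>0$ there is $\delta>0$ such that
$$S(\mu,M)\cap E_r\ne\emptyset\quad\text{whenever}\quad\rho((\mu,M),(\lambda,K))<\delta. \tag{2.1}$$
A solution $\bar x$ is essential if $\{\bar x\}$ is essential.

Thus $S$ is lower semicontinuous (lsc) at $(\lambda,K)$ exactly when all solutions of $(\lambda,K)$ are essential.

**Definition 2.2** ([5]). *Local inf-compactness* holds at $\bar x$ if there are $\alpha>0$ and a compact set $D\subset X$ such that $L(x,\mu,M)\subset D$ whenever $d(x,\bar x)<\alpha$ and $\rho((\mu,M),(\lambda,K))<\alpha$.

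We shall use the following two conditions on $E$.

**(A)** There are $r_0>0$ and a topology $\tau$ on $E_{r_0}$ such that $E_r$ is $\tau$-compact for $0<r\le r_0$, the mapping $g:(E_{r_0},\tau)\to Y$ is continuous, and the sets $\{z\in E_{r_0}:z\le_\mu x\}$ are $\tau$-closed for all $x$ and $\mu$.

**(B)** For every $r>0$ there is $\eta>0$ such that
$$\mu\in B(\lambda,\eta),\quad x\in E_\eta,\quad z<_\mu x,\quad d(g(z),g(E))<\eta\quad\Longrightarrow\quad z\in E_r.$$

Condition (B) restricts only those dominating points whose constraint values are close to $g(E)$. Other feasible points may share their objective values with points of $E$.

To state the criteria, consider the points of $E_r$ that cannot be dominated from outside $E_r$ under the relaxed constraint:
$$\Pi(\mu,r,\delta)=\{x\in E_r:\ \text{no } z\in F(K_\delta)\setminus E_r\text{ satisfies }z<_\mu x\}.$$

**Definition 2.3.** For $r,\delta>0$ we define three properties.

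- $P(r,\delta)$: for each $\mu\in B(\lambda,\delta)$ there is $y\in K$ with $B(y,\delta)\subset g(\Pi(\mu,r,\delta))$.
- $Q(r,\delta)$: for each $\mu\in B(\lambda,\delta)$ there is $y\in K$ such that $S(\mu,M)\cap E_r\neq\emptyset$ for every closed set $M\subset K_\delta$ that meets $B(y,\delta)$.
- $Q_2(r,\delta)$: the same as $Q(r,\delta)$, but only for sets $M$ with at most two points.

We say that $E$ has *property $P$* if for every $r>0$ there is $\delta>0$ such that $P(r,\delta)$ holds. Properties $Q$ and $Q_2$ are defined in the same way.

**Remark 2.4.** 1) Each of $P(r,\delta)$, $Q(r,\delta)$ and $Q_2(r,\delta)$ persists when $r$ increases or $\delta$ decreases.

2) The sets $M$ in $Q$ need not be close to $K$ in the Hausdorff distance. They lie in $K_\delta$, but have to come near only one point of $K$.

3) Properties $P$ and $Q_2$ are *pointwise*: they are first-order statements about the data whose quantifiers range over points and real numbers, and not over sets.

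## 3 Main Results

We begin by comparing (A) and (B) with familiar assumptions.

**Lemma 3.1.**

(a) *Condition* (A) *holds if $E$ has a compact neighborhood. It also holds if $X$ is a closed convex subset of a reflexive Banach space, $g$ is weak-to-norm continuous on bounded sets, and all sets $\{z:z\le_\mu x\}$ are weakly closed.*

(b) *Condition* (B) *holds if $g$ is a homeomorphism onto its image.*

(c) *If local inf-compactness holds at each point of $E$, then $E$ has a compact neighborhood. If in addition*
$$\{z\in X:g(z)\in g(E),\ f(z,\lambda)\in f(E,\lambda)\}=E, \tag{3.1}$$
*then* (B) *holds.*

*Proof.* (a) In the first case use the metric topology. In the second use the weak topology: $E_r$ is the intersection of $X$ with the sum of $E$ and a closed ball, so it is weakly compact.

(b) If $d(g(z_n),g(E))\to0$, then along a subsequence $g(z_n)\to g(x)$ for some $x\in E$, and hence $z_n\to x$. Therefore $d(g(z),g(E))<\eta$ implies $z\in E_r$ when $\eta$ is small.

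(c) Let $\bar x\in E$, and take $\alpha$ and $D$ from Definition 2.2. Every $x$ close to $\bar x$ satisfies $x\in L(x,\lambda,K_{\alpha/2})\subset D$. Thus $D$ is a neighborhood of $\bar x$, and finitely many such sets together form a compact neighborhood of $E$.

Suppose that (B) fails for some $r$. After passing to a subsequence, we have $\mu_n\to\lambda$, $x_n\to\bar x\in E$ and $z_n\notin E_r$ with $z_n<_{\mu_n}x_n$ and $d(g(z_n),g(E))\to0$. For large $n$,
$$z_n\in L(x_n,\mu_n,K_{\alpha/2})\subset D.$$
So $(z_n)$ has a cluster point $z$, which satisfies $g(z)\in g(E)\subset K$ and $z\le_\lambda\bar x$. Since $\bar x$ is a solution, $f(z,\lambda)=f(\bar x,\lambda)$. Now (3.1) gives $z\in E$, although $d(z,E)\ge r$. □

In particular, the assumptions of [5, Theorem 3.4] imply (A) and (B) for $E=\{\bar x\}$. They also force $X$ to be locally compact at $\bar x$, whereas (A) admits infinite-dimensional decision spaces.

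The next lemma is the standard domination argument; compare [15].

**Lemma 3.2.** *Assume* (A). *Let $0<r\le r_0$, $(\mu,M)\in\Lambda\times\Phi$ and $N=F(M)\cap E_r$. For every $x\in N$ there is $x^*\in N$ such that $x^*\le_\mu x$ and no point of $N$ dominates $x^*$.*

*Proof.* The set $N$ is $\tau$-compact. As $v$ runs through a chain in $N$, the sets $\{z\in N:z\le_\mu v\}$ are nonempty, nested and $\tau$-closed. A common point is a lower bound of the chain. Zorn's lemma gives a minimal point below $x$. □

We can now prove the main theorem.

**Theorem 3.3.** *Let $E\subset S(\lambda,K)$ be a nonempty compact set satisfying* (A).

(a) *$E$ is essential if and only if it has property $Q$. Property $P$ is sufficient.*

(b) *If* (B) *holds, then $E$ is essential if and only if it has property $P$.*

(c) *If the problem is scalar, then $E$ is essential if and only if it has property $Q_2$.*

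*Proof.* By Remark 2.4 it suffices to consider $0<r\le r_0$.

*Step 1: $Q(r,\delta)$ implies* (2.1). If $h(M,K)<\delta$, then $M\subset K_\delta$ and $M$ meets $B(y,\delta)$ for every $y\in K$.

*Step 2: an essential set has property $Q$.* Choose $\delta$ so that (2.1) holds with $6\delta$ in place of $\delta$. Suppose that $Q(r,\delta)$ fails at some $\mu\in B(\lambda,\delta)$. Then for each $y\in K$ there is a closed set $M_y\subset K_\delta$ with
$$M_y\cap B(y,\delta)\ne\emptyset,\qquad S(\mu,M_y)\cap E_r=\emptyset. \tag{3.2}$$

By (A), the set $G=g(E_r)$ is compact. Hence the nonempty set
$$K^0=\{y\in K:d(y,G)<\delta\}$$
is covered by finitely many balls of radius $2\delta$. It is therefore covered by balls $B(y_1,4\delta),\dots,B(y_l,4\delta)$ with $y_i\in K^0$. Define
$$M=(K\setminus K^0)\cup M_{y_1}\cup\dots\cup M_{y_l}.$$
This set is closed and $h(M,K)\le5\delta$, so there is $x\in S(\mu,M)\cap E_r$.

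Since $g(x)\in G$, we have $g(x)\notin K\setminus K^0$. Thus $x\in F(M_{y_i})$ for some $i$. As $F(M_{y_i})\subset F(M)$, the point $x$ also solves $(\mu,M_{y_i})$. This contradicts (3.2).

*Step 3: $P(r,\delta)$ implies $Q(r,\delta)$.* Given $\mu\in B(\lambda,\delta)$, take $y$ from $P(r,\delta)$. Let $M\subset K_\delta$ be closed and meet $B(y,\delta)$. Then there is $x\in F(M)\cap\Pi(\mu,r,\delta)$. Take $x^*\le_\mu x$ from Lemma 3.2.

If some $z\in F(M)$ dominated $x^*$, it would dominate $x$. By the definition of $\Pi$ it would then lie in $E_r$, contrary to the choice of $x^*$. Hence $x^*\in S(\mu,M)\cap E_r$. Steps 1–3 prove (a).

*Step 4: under* (B), *$Q$ implies $P$.* Given $r$, take $\eta$ from (B) and put
$$V=\{y\in Y:d(y,g(E))<\eta\}.$$
Since $E$ is compact, there is $0<s\le\min\{r,\eta\}$ with $g(E_s)\subset V$. Choose $\delta\le\eta$ such that $Q(s,\delta)$ holds. Given $\mu\in B(\lambda,\delta)$, let $y\in K$ be the point it provides.

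Let $y'\in B(y,\delta)$, and apply $Q(s,\delta)$ to the closed set
$$M=\{y'\}\cup(K_\delta\setminus V).$$
We obtain $x\in S(\mu,M)\cap E_s$. Since $g(x)\in V$, necessarily $g(x)=y'$.

If $z\in F(K_\delta)$ and $z<_\mu x$, then $z\notin F(M)$, so $g(z)\in V$. Condition (B) gives $z\in E_r$. Thus $x\in\Pi(\mu,r,\delta)$ and $y'\in g(\Pi(\mu,r,\delta))$. This proves $P(r,\delta)$, and (b) follows.

*Step 5: in the scalar case, $Q_2(r,\delta)$ implies $Q(r,\delta)$.* Given $\mu\in B(\lambda,\delta)$, take $y$ from $Q_2(r,\delta)$. Let $M\subset K_\delta$ be closed, with $y'\in M\cap B(y,\delta)$.

The problem $(\mu,\{y'\})$ has a solution in $E_r$, so $N=F(M)\cap E_r$ is nonempty. By Lemma 3.2, $f(\cdot,\mu)$ attains its minimum over $N$ at some point $x^*$. For any $z\in F(M)$, the problem $(\mu,\{y',g(z)\})$ has a solution $x\in N$. Therefore
$$f(x^*,\mu)\le f(x,\mu)\le f(z,\mu),$$
and $x^*\in S(\mu,M)\cap E_r$. Since $Q$ trivially implies $Q_2$, this proves (c). □

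**Corollary 3.4.** *Let $\bar x\in S(\lambda,K)$, and suppose that local inf-compactness holds at each point of*
$$[\bar x]=\{z\in X:g(z)=g(\bar x),\ f(z,\lambda)=f(\bar x,\lambda)\}.$$
*Then $[\bar x]$ is an essential solution set if and only if it has property $P$.*

*Proof.* The set $[\bar x]$ is closed, consists of solutions, and lies in $L(\bar x,\lambda,K)\subset D$. It is therefore compact, and it satisfies (3.1). Apply Lemma 3.1 and Theorem 3.3(b). □

For open $g$ there is a convenient limiting condition. Let $\Gamma=\{(z,x,\mu):z<_\mu x\}$. For $x\in F(K)$ put
$$T(x)=\{z\in F(K):(z,x,\lambda)\in\operatorname{cl}\Gamma\}.$$

**Corollary 3.5.** *Let $g$ be open, and let local inf-compactness hold at $\bar x\in S(\lambda,K)$. Then $\bar x$ is essential provided that*
$$\text{every neighborhood of }\bar x\text{ contains }\{x\}\cup T(x)\text{ for some }x\in F(K). \tag{3.3}$$
*If $g$ is also injective and $f$ does not depend on the parameter, then* (3.3) *is necessary as well.*

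*Proof.* Put $E=\{\bar x\}$. Condition (A) holds by Lemma 3.1. Let $0<r<\alpha$, and choose $x\in F(K)$ with $\{x\}\cup T(x)\subset B(\bar x,r)$. We claim that for some $\varepsilon>0$,
$$B(x,\varepsilon)\subset\Pi(\mu,r,\varepsilon)\quad\text{for all }\mu\in B(\lambda,\varepsilon).$$
Otherwise there are $x_n\to x$ and $\mu_n\to\lambda$ such that, for large $n$, some $z_n\in F(K_{1/n})\setminus E_r$ satisfies $z_n<_{\mu_n}x_n$. Eventually $z_n\in D$. A cluster point of $(z_n)$ then lies in $T(x)\setminus B(\bar x,r)$, which is empty. This proves the claim.

Since $g$ is open, $B(g(x),\delta)\subset g(B(x,\varepsilon))$ for some $\delta\in(0,\varepsilon]$. Hence $P(r,\delta)$ holds, and $\bar x$ is essential.

For the converse, let $\bar x$ be essential. Lemma 3.1(b) and Theorem 3.3(b) give, for each $r$, a point $y\in K$ and a ball $B(y,\delta)\subset g(\Pi(\lambda,r,\delta))$. Let $x=g^{-1}(y)\in F(K)\cap E_r$. If $z\in T(x)$, there are $z_n\to z$ and $x_n\to x$ with $z_n<_\lambda x_n$. For large $n$ we have $z_n\in F(K_\delta)$ and, by injectivity, $x_n\in\Pi(\lambda,r,\delta)$. Thus $z_n\in E_r$, and so $z\in E_r$. □

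We always have $T(x)\subset L(x,\lambda,K)$. For a solution $x$, the latter set consists of the feasible points with the same value as $x$. Hence the level set condition implies (3.3), and [5, Theorem 3.4] is recovered by taking $x=\bar x$. The next two examples show that the extension is proper.

**Example 3.6.** Let $X=Y=Z=\mathbb R^2$, $C=\mathbb R^2_+$, $g(x)=x$, and
$$f(x,\mu)=(x_1^2,(x_1-1)^2),\qquad K=[-2,2]\times[0,1].$$
Then $S(\lambda,K)=[0,1]^2$. Every solution shares its value with a segment of length one, so the level set condition fails at every solution. However, a point $x$ with $0<x_1<1$ is dominated by no point of $\mathbb R^2$. Thus $T(x)=\emptyset$ at all such feasible points. By Corollary 3.5, every solution is essential.

**Example 3.7.** Consider [5, Example 2.5], where $X=\Lambda=K=C=\mathbb R_+$, $Y=Z=\mathbb R$, $g(x)=x$, $f(x,\mu)=\mu x$ and $\lambda=0$. Openness of $g$, local inf-compactness and uniqueness all fail. For $E=\{0\}$, conditions (A) and (B) hold and $\Pi(\mu,r,\delta)=[0,r]$. Hence $P(r,r/2)$ holds, and Theorem 3.3 yields the essentiality of $0$, which was checked by hand in [5].

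Theorem 3.3 gives no pointwise characterization for vector problems that violate (B). We now show that this cannot be remedied. The reason is that a constraint value added to dominate one point brings new feasible points with it, and these must be dominated in turn. The resulting chains can count.

Write $\mathbb N=\{0,1,2,\dots\}$. We use the negative solution of Hilbert's tenth problem: no algorithm decides whether a polynomial with integer coefficients has a zero in $\mathbb N^k$, even for $k=9$ (see [8, 12]).

**Theorem 3.8.** *Let $X=Z=\mathbb R^2$, $C=\mathbb R^2_+$, $Y=\mathbb R$, $g(y,t)=y$, $K=[-1,1]$, $\Lambda=\mathbb R^{k+1}$, $\lambda=0$ and $\bar x=(0,0)$. Consider the polynomial mappings $f$ for which local inf-compactness holds at $\bar x$ and*
$$f((y,t),0)=\big(y+t^2(1-t)^2,\ -y+t^2(1-t)^2\big). \tag{3.4}$$
*Thus $g$ is open, $\bar x$ is a solution, and $(0,1)$ is the only other point with the same value.*

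(a) *For $k=9$, no algorithm decides whether $\bar x$ is essential, given such an $f$ with rational coefficients.*

(b) *For $k=1$, there is a family of such mappings, polynomial in an additional coefficient $c\in\mathbb R$, for which $\bar x$ is essential if and only if $c\notin\mathbb N$.*

*Proof.* Let $p$ be a real polynomial in $k$ variables of degree at most $e$, where $e\ge1$, and put $m=e+1$. For $\mu=(\mu_0,\dots,\mu_k)$ define
$$s=\mu_0^2,\qquad u=(\mu_1^2,\dots,\mu_k^2),\qquad w=\frac s2-s^m,$$
$$a_0=\frac s2,\qquad a_i=a_{i-1}+s+u_i\quad(1\le i\le k).$$
The expression $\tilde p(\mu)=s^e p(u/s)$ extends to a polynomial in $\mu$ that vanishes at $0$. Set
$$q(y,\mu)=\prod_{i=0}^k\big((y-a_i)^2-w^2\big),\qquad \gamma(y,\mu)=s^{2m+2}q(y,\mu)-\tilde p(\mu)^2,$$
$$f((y,t),\mu)=\Big(y+t^2\big[(1-t)^2-s\big],\ -y+t^2\big[(1-t)^2+s-\gamma(y,\mu)\big]\Big).$$
Then (3.4) holds, and
$$f_1+f_2=t^2\big[2(1-t)^2-\gamma(y,\mu)\big]. \tag{3.5}$$
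This tends to $+\infty$ as $|t|\to\infty$, uniformly for $|y|\le2$ and $\|\mu\|\le1$. Hence local inf-compactness holds at $\bar x$.

We shall prove that
$$p\text{ has a zero in }\mathbb N^k\ \Longrightarrow\ \bar x\text{ is not essential}\ \Longrightarrow\ \inf_{n\in\mathbb N^k}|p(n)|=0. \tag{3.6}$$
The outer statements are equivalent when $p$ has integer coefficients, which gives (a). They are also equivalent for $k=e=1$ and $p(n)=n-c$, which gives (b).

*First implication.* Let $p(n)=0$ with $n\in\mathbb N^k$. For small $s>0$ take
$$\mu=\sqrt s\,(1,\sqrt{n_1},\dots,\sqrt{n_k}),\qquad M=s\mathbb Z\cap[-1,1].$$
Then $(\mu,M)\to(0,K)$ as $s\to0$. We have $\tilde p(\mu)=0$, $a_i\in s(\mathbb Z+\frac12)$ and $0<w<s/2$. Therefore $\gamma(y,\mu)>0$ for all $y\in M$.

Let $(y,t)\in F(M)$ with $|y|,|t|\le\frac12$. If $t\ne0$, both square brackets in the definition of $f$ are positive for small $s$, uniformly in $(y,t)$. So $(y,0)$ dominates $(y,t)$. If $t=0$, the feasible point $(y+s,1)$ has the value $(y,-y-\gamma(y+s,\mu))$ and dominates $(y,0)$. Thus $S(\mu,M)$ misses $[-\frac12,\frac12]^2$, and $\bar x$ is not essential.

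*Second implication.* Suppose that $\bar x$ is not essential. Then there are $r\in(0,\frac12)$ and problems $(\mu,M)$ arbitrarily close to $(0,K)$ with no solution in $[-r,r]\times\{0\}$. Take one with $h(M,K)<r/2$, $a_k<r$, and $\|\mu\|\le1$ small enough for the estimates below. The constants $c_1,c_2$ will depend only on $p$ and $e$.

Choose $c_1>0$ with $|q|\le c_1^2$ for $|y|\le2$ and $\|\mu\|\le1$. If $y\in M$ and $\gamma=\gamma(y,\mu)>0$, then
$$s>0,\qquad q(y,\mu)>0,\qquad\sqrt\gamma\le c_1s^{m+1},\qquad|\tilde p(\mu)|\le c_1s^{m+1}. \tag{3.7}$$

Let $v\in M\cap[-r,r]$. The feasible point $(v,0)$ is not a solution, so it is dominated by some $(y,t)$ with $y\in M$. By (3.5), $\gamma=\gamma(y,\mu)>0$ and $|1-t|<\sqrt\gamma$. Thus (3.7) applies, and $\gamma\le1$ for small $s$. Comparing the two components of $f$ gives
$$y-t^2s\le v\le y-t^2s+t^2\gamma.$$
Consequently, for small $s$,
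$$|y-v-s|\le s|t^2-1|+t^2\gamma\le3s\sqrt\gamma+4\gamma\le s^{m+1}\le s/2. \tag{3.8}$$

Since $h(M,K)<r/2$, there is $v_0\in M\cap(-r,0)$. Starting there, repeat the passage from $v$ to $y$ until a point exceeds $r$. This yields points of $M$
$$v_0<v_1<\dots<v_{J-1}\le r<v_J$$
with $|v_{j+1}-v_j-s|\le s^{m+1}$, and with $q(v_j,\mu)>0$ for $j\ge1$. Each step has length at least $s/2$, so $J-1\le2/s$.

The intervals $[a_i-w,a_i+w]$ are pairwise disjoint and lie in $(0,\infty)$, and $q(\cdot,\mu)\le0$ on each of them. Hence they contain no $v_j$. Since $v_0<a_i<v_J$, there are indices $j_0\le\dots\le j_k\le J-1$ with
$$v_{j_i}<a_i-w,\qquad v_{j_i+1}>a_i+w.$$
By (3.8) and the definition of $w$,
$$|v_{j_i}-(a_i-s/2)|\le2s^m\qquad(0\le i\le k).$$

Put $n_i=j_i-j_{i-1}-1$ for $1\le i\le k$. The difference $v_{j_i}-v_{j_{i-1}}$ is within $4s^m$ of $s+u_i$. By summing the steps, it is also within $(2/s)s^{m+1}$ of $(n_i+1)s$. Thus
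$$|n_i-u_i/s|\le6s^{e}.$$
For small $s$ this gives $n_i>-1$, so $n\in\mathbb N^k$.

Both $n$ and $u/s$ lie in $[0,2/s]^k$. On this cube $p$ is Lipschitz for the maximum norm with constant $c_2s^{1-e}$. Together with (3.7), this gives
$$|p(n)|\le|p(n)-p(u/s)|+s^{-e}|\tilde p(\mu)|\le6c_2s+c_1s^2.$$
Since $s$ can be taken arbitrarily small, (3.6) follows. □

**Remark 3.9.** A criterion that is pointwise in the sense of Remark 2.4 would define a semialgebraic set of coefficients $c$ in part (b), by the Tarski–Seidenberg theorem [2, 16]. The set $\mathbb R\setminus\mathbb N$ is not semialgebraic. Hence no such criterion characterizes essentiality for two objectives under (A) alone. In particular, (B) cannot be deleted from Theorem 3.3(b), and Theorem 3.3(c) does not extend to two objectives.

## 4 Applications

We apply Section 3 to two classes of problems.

First, we consider *semialgebraic problems*. Here $Y$ and $Z$ are Euclidean spaces, $X$ and $\Lambda$ are subsets of Euclidean spaces with the induced metrics, $X$ is locally closed, and $X,\Lambda,C,K,E,f,g$ are semialgebraic. The perturbed sets $M$ remain arbitrary closed sets.

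**Corollary 4.1.** *Consider a semialgebraic problem that is scalar or satisfies* (B).

(a) *If the data, including $\lambda$, are described with rational coefficients, then it is decidable whether $E$ is essential.*

(b) *If $E$ is essential, there is an integer $N\ge1$ with the following property. Whenever $\varepsilon=\rho((\mu,M),(\lambda,K))$ is sufficiently small, some $x\in S(\mu,M)$ satisfies $d(x,E)\le\varepsilon^{1/N}$.*

*Proof.* Since $X$ is locally compact, (A) holds. Let $R$ denote $Q_2$ in the scalar case and $P$ otherwise. Then $R(r,\delta)$ is a first-order formula over the real field. Part (a) follows from Theorem 3.3 and the decidability of the theory of that field [16].

If $E$ is essential, the function
$$\delta^*(r)=\sup\{\delta\in(0,1]:R(r,\delta)\text{ holds}\}$$
is positive and semialgebraic on $(0,r_0]$. A semialgebraic function of one variable grows at most polynomially at infinity [2, Section 2.6]. Applying this to $t\mapsto1/\delta^*(1/t)$ gives $N$ with $\delta^*(r)>r^N$ for all small $r$.

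For small $\varepsilon>0$ put $r=\varepsilon^{1/N}$. Then $R(r,\delta)$ holds for some $\delta>\varepsilon$. Step 3 or Step 5 of the proof of Theorem 3.3, followed by Step 1, gives a solution in $E_r$. The case $\varepsilon=0$ is trivial. □

In particular, every semialgebraic instance of [5, Theorem 3.4] holds with a Hölder rate.

Next, we consider *set-constrained problems*, in which $X=Y=\mathbb R^n$ and $g(x)=x$. The space $Z$, the cone $C$ and the continuous mapping $f$ are again general.

**Corollary 4.2.** *In a set-constrained problem, let $K$ be compact and let $f$ be independent of the parameter. Then $S$ is lsc at $(\lambda,K)$ if and only if*
$$S_0=\{x\in K:T(x)\subset\{x\}\}$$
*is dense in $S(\lambda,K)$.*

*Proof.* Every feasible point that dominates $x$ lies in $T(x)\setminus\{x\}$, so $S_0\subset S(\lambda,K)$. Local inf-compactness holds everywhere because $K$ is compact. Sufficiency therefore follows from Corollary 3.5.

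Conversely, let $S$ be lsc, and let $U$ be an open set meeting $S(\lambda,K)$. Corollary 3.5 gives $x\in K$ with $\{x\}\cup T(x)\subset U$. We may take $x$ to be a solution. Indeed, if it is not, Lemma 3.2 with $E_r\supset K$ gives a solution $x^*<_\lambda x$, and then $\{x^*\}\cup T(x^*)\subset T(x)$.

The graph of $T$ is closed in the compact set $K\times K$. Hence this solution has an open neighborhood $U'$, of arbitrarily small diameter, such that $\operatorname{cl}U'\subset U$ and $T(x')\subset U$ for all $x'\in K\cap U'$.

Starting from any open set $U_0$ that meets $S(\lambda,K)$, we obtain in this way open sets $U_j$ meeting $S(\lambda,K)$ with
$$\operatorname{diam}U_j\to0,\qquad\operatorname{cl}U_{j+1}\subset U_j,\qquad T(K\cap U_{j+1})\subset U_j.$$
Their common point belongs to $S_0\cap U_0$. □

Finally, for generic set-constrained problems the uniqueness assumption of [5] can simply be omitted. The proof uses the category argument of Mycielski [13] and Kuratowski [11] for independent sets.

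**Corollary 4.3.** *For set-constrained problems with $\Lambda$ complete, there is a dense $G_\delta$ set $\mathcal G\subset\Lambda\times\Phi$ such that, for $(\lambda,K)\in\mathcal G$, every solution at which local inf-compactness holds is essential. In particular, $S$ is lsc at each $(\lambda,K)\in\mathcal G$ with $K$ compact.*

*Proof.* The set $\Gamma$ is a difference of two closed sets, so its boundary $\partial\Gamma$ is nowhere dense. For $j\ge1$, let $\mathcal N_j$ consist of the pairs $(\mu,M)$ for which there are $z,x\in M$ with
$$\|z\|,\|x\|\le j,\qquad\|z-x\|\ge1/j,\qquad(z,x,\mu)\in\partial\Gamma.$$
By compactness of closed balls in $\mathbb R^n$, the set $\mathcal N_j$ is closed.

Given $(\lambda,K)$ and $\varepsilon>0$, choose a finite $\varepsilon$-net $b_1,\dots,b_l$ in $K\cap B(0,j+1)$, with $l=0$ if this set is empty. For $i\ne i'$, the condition $(b'_i,b'_{i'},\mu)\in\partial\Gamma$ defines a nowhere dense subset of $X^l\times\Lambda$. We can therefore choose $b'_i\in B(b_i,\varepsilon)$ and $\mu\in B(\lambda,\varepsilon)$ so that none of these finitely many conditions holds. Then
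$$M=\{b'_1,\dots,b'_l\}\cup\big(K\setminus B(0,j+1)\big)$$
satisfies $h(M,K)\le2\varepsilon$ and $(\mu,M)\notin\mathcal N_j$. Thus $\mathcal N_j$ is nowhere dense.

Since $\Lambda\times\Phi$ is complete, the complement $\mathcal G$ of $\bigcup_j\mathcal N_j$ is a dense $G_\delta$ set. Let $(\lambda,K)\in\mathcal G$ and $x\in S(\lambda,K)$. If $z\in T(x)\setminus\{x\}$, then
$$(z,x,\lambda)\in\operatorname{cl}\Gamma\setminus\partial\Gamma\subset\Gamma,$$
so $z$ dominates $x$, which is impossible. Hence $T(x)\subset\{x\}$, and Corollary 3.5 applies. □

Here $\Lambda$ may be a single point, so no perturbation of the objective is needed.

## References

[1] E.M. Bednarczuk, Stability analysis for parametric vector optimization problems, *Dissertationes Math.* 442 (2007).

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] T.D. Chuong, N.Q. Huy and J.C. Yao, Stability of semi-infinite vector optimization problems under functional perturbations, *J. Glob. Optim.* 45 (2009) 583–595.

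[4] X. Fan, C. Cheng and H. Wang, Stability of semi-infinite vector optimization problems without compact constraints, *Nonlinear Anal.* 74 (2011) 2087–2093.

[5] X. Fan, C. Cheng and H. Wang, Essential solutions of parametric vector optimization problems, *Pac. J. Optim.* 9 (2013) 413–425.

[6] M.K. Fort, Essential and nonessential fixed points, *Amer. J. Math.* 72 (1950) 315–322.

[7] L. Gorno and A. Rivello, A maximum theorem for incomplete preferences, arXiv:2007.09781.

[8] J.P. Jones, Universal Diophantine equation, *J. Symbolic Logic* 47 (1982) 549–571.

[9] S. Kapoor and C.S. Lalitha, Essential stability in unified vector optimization, *J. Glob. Optim.* 80 (2021) 161–175.

[10] M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.

[11] K. Kuratowski, Applications of the Baire-category method to the problem of independent sets, *Fund. Math.* 81 (1973) 65–72.

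[12] Yu.V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA, 1993.

[13] J. Mycielski, Independent sets in topological algebras, *Fund. Math.* 55 (1964) 139–147.

[14] T.V. Nghi, L.N. Kien and N.V. Tuyen, On the existence and the stability of solutions in nonconvex vector optimization, arXiv:2502.17974.

[15] Y. Sawaragi, H. Nakayama and T. Tanino, *Theory of Multiobjective Optimization*, Academic Press, Orlando, 1985.

[16] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, Berkeley, 1951.

[17] S.W. Xiang and Y.H. Zhou, Continuity properties of solutions of vector optimization, *Nonlinear Anal.* 64 (2006) 2496–2506.

[18] S.W. Xiang and Y.H. Zhou, On essential sets and essential components of efficient solutions for vector optimization problems, *J. Math. Anal. Appl.* 315 (2006) 317–326.

[19] J. Yu, Essential weak efficient solution in multiobjective optimization problems, *J. Math. Anal. Appl.* 166 (1992) 230–235.
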